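# The Interplay of Depth, Width and Heads in Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation rank measures how strongly a network correlates two halves of its input. Levine et al. (2020) bounded it for unnormalized self-attention of depth $L$ and width $d$, and concluded that its logarithm grows like $Ld$ once $L>\log_3 d$. We show that the upper bound behind this conclusion is false, and we determine the logarithm of the separation rank up to absolute constant factors for every depth, width, number of heads $H$ and even sequence length. For long sequences there are three regimes. The logarithm grows exponentially with depth until $L\approx\log_3(d^2/H)$, then quadratically for about $H$ layers, and then linearly with slope of order $d^2$. In the limits of large width and of large depth, we determine the separation rank itself up to a bounded factor.

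## 1 Introduction

A budget of parameters can be spent on depth or on width. For Transformers, Kaplan et al. (2020) observed that performance depends mainly on the budget, and only weakly on its division. Levine et al. (2020) studied this observation through the separation rank $s$ of an unnormalized self-attention network with generic weights. Their first theorem states that for $L<\log_3 d$,

$$3^{L-2}\big(\log_3(d-H)-L+2-\log_32\big)\le\log_3 s\le\tfrac{3^L-1}{2}\log_3(d+H).\tag{1}$$

Their second theorem states that for $L>\log_3d$,

$$\big(\tfrac{d-H}{2}-1\big)L-O(d\log d)\le\log_3s\le(2d+1)L+\log_3d-2d\log_3\tfrac{d}{2\sqrt{2e}}.\tag{2}$$

Wies et al. (2021) extended eq. (2) to low-rank embeddings, again with a bound $\tilde O(Ld)$ at full rank. To our knowledge these are the strongest bounds stated so far. Later work on this model treats identifiability (Henry et al., 2024) and the depth needed to represent a polynomial at unrestricted width (Gai et al., 2026). Amsel et al. (2024) show that the head dimension limits what an attention layer can approximate.

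### 1.1 An overview of the findings

Theorem 1 closes the gap in eq. (1) as $d\to\infty$. Theorem 2 replaces eq. (2) by the exact slope in $L$, which is $d(d+1)/2$ for long sequences. Theorem 3, the main result, gives matching bounds for all architectures. For sequences of length at least $2d$, and with $t=L-\log_3(d^2/H)$, it reads as follows.

| Range of depths | Order of $\log s$ | Growth with depth |
|---|---|---|
| $t\le0$ | $3^L(1-t)$ | exponential |
| $0\le t\le H$ | $(1+t)^2d^2/H$ | quadratic |
| $t\ge H$ | $t\,d^2$ | linear |

### 1.2 An overview of the approach

The upper bounds use two facts. First, positions interact only through the Gram matrix of the input. This is visible in Levine et al. (2020) and central in Gai et al. (2026). Second, each layer reads only $d^2/H$ linear functions of its Gram matrix. Sanford et al. (2024) use the analogous fact to simulate kernel attention by a communication protocol. We turn it into a rank bound by interpolation.

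For the lower bounds we follow Levine et al. (2020) in exhibiting one assignment of weights, whose last layers raise a scalar to a high power. The new work lies in the choice of this scalar and in bounding the rank of its powers. One ingredient is an integral over the unitary group, evaluated by the conditioning that underlies the model of Killip and Nenciu (2004). Another is a discrete analogue of Hörmander's (1973) estimate for nondegenerate phases. Related bounds on ranks of powers appear in D'Angelo and Lebl (2010) and Al Helal and Lebl (2025).

## 2 The analyzed self-attention network

We use the model of Levine et al. (2020), writing $d$ for their $d_x$. The input is a matrix $X\in\mathbb R^{d\times N}$ with one column per position, and $N=2n$. The head dimension $d_a=d/H$ is an integer. A layer is a map

$$X\mapsto\sum_{h=1}^HW^O_h\,(W^V_hX)(W^K_hX)^\top(W^Q_hX),\tag{3}$$

where $W_h^V,W_h^K,W_h^Q,(W_h^O)^\top\in\mathbb R^{d_a\times d}$. A network composes $L$ layers with separate weights. A linear map $X\mapsto PX$ before or after a layer can be absorbed into its weights. We write $S=XX^\top$ and $C=(3^L-1)/2$.

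## 3 A measure of input dependencies

Split the positions into two halves, so that $X=(A\ B)$ with $A,B\in\mathbb R^{d\times n}$. The *separation rank* $\operatorname{sep}(f)$ is the least $R$ for which $f=\sum_{j=1}^Rf_j(A)f_j'(B)$ with arbitrary functions $f_j,f_j'$ (Beylkin and Mohlenkamp, 2002).

For a polynomial, linear algebra identifies $\operatorname{sep}(f)$ with each of the following: the rank of its coefficient matrix, indexed by monomials in $A$ and in $B$; the dimension of the span of the functions $f(A,\cdot)$; and the largest rank of a matrix $(f(A_j,B_l))_{j,l}$. We use these consequences freely.

- The rank is the same over $\mathbb R$ and over $\mathbb C$.
- It is subadditive and submultiplicative, and it is multiplicative for polynomials in disjoint variables.
- It does not increase under separate polynomial substitutions for $A$ and $B$, or on passing to a bihomogeneous component.
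- It is unchanged by a nonzero polynomial factor that depends on one side only.

Let $y$ be one entry of the network's output, and let $s=s(L,d,H,N)$ be the maximum of $\operatorname{sep}(y)$ over the weights. Minors of the coefficient matrix are polynomials in the weights. Hence, as in Levine et al. (2020), **$\operatorname{sep}(y)=s$ for all weights outside a set of measure zero.** By permuting positions and output coordinates, $s$ does not depend on the entry or on the balanced partition. We take $y$ to be the $(1,1)$ entry.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only.

## 4 The effect of depth, width and heads

### 4.1 Depth-efficiency in wide networks

**Theorem 1.** *For all $L\ge1$ and all $d,H,N$,*

$$\frac{1}{2^C\,C!}\le\frac{s}{H^{3^{L-1}}d_a^{\,C}}\le2^C.$$

*For $d\ge2$, also $s\ge\binom{2\lfloor d/2\rfloor+3^{L-1}-1}{3^{L-1}}$.*

*Proof sketch.* Only the heads of the first layer need to be enumerated, which gives the upper bound (appendix A.2). A skew-symmetric attention form on two tokens gives the lower bounds (appendix B.2). ∎

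For fixed $L$ and $H$, eq. (1) places the exponent of $d$ between $3^{L-2}$ and $C$. Theorem 1 shows that it equals $C$. If $d_a$ is fixed instead of $H$, it equals $3^{L-1}$. This gives the price of removing layers.

**Corollary 1.** *Fix $1\le L'<L$ and let $d\to\infty$. The least width at which depth $L'$ reaches the separation rank of depth $L$ and width $d$ is $\Theta\big(d^{(3^L-1)/(3^{L'}-1)}\big)$ if $H$ is fixed, and $\Theta\big(d^{3^{L-L'}}\big)$ if $d_a$ is fixed.*

### 4.2 Depth-inefficiency in deep networks

Let

$$r=\min\{d,n\},\qquad D=rd-\tfrac{r(r-1)}2.$$

Thus $D$ is the dimension of the set of Gram matrices of half an input.

**Theorem 2.** *For all $d,H,N$ there is a constant $c=c(d,H,N)$ such that for every $L\ge1$,*

$$DL-c\le\log_3s\le DL.$$

*Proof sketch.* The output is a polynomial of degree less than $3^L$ in $D$ functions of $B$ (appendix A.3). Conversely, some network of fixed depth computes a scalar $g$ such that $\partial_A\partial_B\log g$ has rank $D$. The remaining layers raise $g$ to a power $\mu$ proportional to $3^L$, and this gives rank of order $\mu^D$ (appendix B.3). ∎

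**Corollary 2.** *For $d\ge5$, $N\ge6$ and any $H$, the upper bound in eq. (2) fails for all large $L$.*

Indeed, here $D\ge3d-3>2d+1$. Since this contradicts a published statement, we give a counterexample that can be checked on its own.

**Proposition 1.** *If $H=d$, $N\ge2d$ and $L\ge D=d(d+1)/2$, then $\log_3s\ge DL-D(D+1)/2$.*

*Proof.* Choose $u_1,\dots,u_D$ such that the matrices $u_lu_l^\top$ form a basis of the symmetric matrices, and put $u_l=u_1$ for $l>D$. In layer $l$ take $W^V_h=W^K_h=u_l^\top$, $W^Q_h=e_h^\top$ and $W^O_h=e_h$. This layer multiplies its input $Y$ by the scalar $u_l^\top YY^\top u_l$. The network therefore outputs

$$\prod_{l=1}^L(u_l^\top Su_l)^{3^{L-l}}\cdot X.\tag{4}$$

Put $\alpha_l=u_l^\top AA^\top u_l$ and $\beta_l=u_l^\top BB^\top u_l$. Then $y=X_{11}\prod_{l\le D}(\alpha_l+\beta_l)^{p_l}$ with $p_l\ge3^{L-l}$. Since $n\ge d$, the matrix $AA^\top$ takes every positive definite value. So $\alpha_1,\dots,\alpha_D$ are algebraically independent, and likewise $\beta_1,\dots,\beta_D$. The binomial expansion gives $\operatorname{sep}(y)=\prod_{l\le D}(p_l+1)$. ∎

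For $d=H=8$, $N=16$ and $L=48$ this gives $\log_3s\ge1062$, whereas eq. (2) gives $\log_3s<816$.

The proof of eq. (2) collects terms by the total power of each coordinate, and treats terms with equal totals as multiples of one polynomial. This step fails: $S_{12}S_{34}$ and $S_{13}S_{24}$ have equal totals but are linearly independent. The upper bound $\tilde O(Ld)$ of Wies et al. (2021) fails as well, since their convolutional embeddings include the identity. The lower bounds of both papers are unaffected.

### 4.3 The transition between the regimes

**Theorem 3.** *Let $m=d\min\{d_a,n\}$ and $t=L-\log_3m$. For all $L\ge1$ and all $d,H,N$,*

$$\log s\asymp\begin{cases}3^L(1-t),&t\le0,\\[2pt](1+t)\,d\,\min\{(1+t)d_a,\ d,\ n\},&t\ge0.\end{cases}$$

*Proof sketch.* The upper bound combines theorem 2 with interpolation in the $dd_a$ numbers that each layer reads (appendix A.4). For the lower bound, many heads work in parallel. Each forms a $k\times k$ matrix $\Gamma$ of inner products between the two halves, and computes $(\Gamma^k)_{11}$ in about $\log_3k$ layers. Powers of this scalar have rank at least that of the same powers of $\det\Gamma$. Spending $T$ layers on forming $\Gamma$ makes the inner products $T$ times longer, which produces the quadratic regime (appendix B.4). ∎

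If $L\ge4\log_3d$, then $m\le d^2$ gives $L/2\le1+t\le2L$, and the formula simplifies.

**Corollary 3.** *If $L\ge4\log_3d$, then*

$$\log s\asymp Ld^2\cdot\min\{1,\ L/H,\ N/d\}.$$

Theorems 2 and 3 also hold with residual connections (appendix A.5).

## 5 Discussion

The network has $4Ld^2$ parameters. By corollary 3, once $L\ge\max\{H,4\log_3d\}$ and $N\ge d$, the quantity $\log s$ is within constant factors of the parameter count. This supports the depth-inefficiency proposed by Levine et al. (2020), in a form closer to the observation of Kaplan et al. (2020) than the law $Ld$. The number of heads sets a second threshold: for $4\log_3d\le L\le H$ and $N\ge d$, the value of $\log s$ per parameter still grows in proportion to depth.

These results concern the exact rank of the unnormalized model. They make no claim about softmax attention, approximation or training. We have not optimized the constants in theorem 3, and the constant in theorem 2 is explicit only in the setting of proposition 1.

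## A Upper bounds

### A.1 The function realized by the network

**Lemma 1.** *A depth-$L$ network outputs $F(S)X$, where the entries of the matrix $F$ are homogeneous polynomials of degree $C$.*

*Proof.* By eq. (3), a layer is $X\mapsto\Phi(S)X$ with $\Phi$ linear. It sends $F(S)X$ to $\Phi(FSF^\top)FX$, so it changes the degree from $j$ to $3j+1$. ∎

To estimate binomial coefficients we use, with natural logarithms,

$$\beta(x,y)=x\log(1+y/x)+y\log(1+x/y).$$

This function is symmetric, increasing in each argument and homogeneous of degree one. So changing its arguments by constant factors changes it by at most a constant factor. For $0<x\le y$ we have $\beta(x,y)\asymp x(1+\log(y/x))$, and in particular

$$\beta(m,3^L)\asymp\begin{cases}3^L(1-t),&t\le0,\\ m(1+t),&t\ge0.\end{cases}\tag{5}$$

For positive integers, the inequality $\binom{x+y}x\ge(1+y/x)^x$, its mirror image and the entropy bound give

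$$\tfrac12\beta(x,y)\le\log\tbinom{x+y}x\le\beta(x,y).$$

### A.2 Proof of the upper bound in theorem 1

Put $\lambda=3^{L-1}$. The first layer outputs $Y=\sum_hW_h^OZ_hW_h^QX$, where $Z_h=W^V_hS(W_h^K)^\top$. By lemma 1, $y$ is a linear combination of products of $(\lambda-1)/2$ entries of $YY^\top$ and one entry of $Ye_1$.

Expand the $\lambda$ occurrences of $Y$, and group the terms by the resulting sequence of heads. There are $H^\lambda$ groups. Each is a multilinear function of one vector $W_h^QXe_1\in\mathbb R^{d_a}$ and of $\lambda+(\lambda-1)/2=C$ matrices of size $d_a\times d_a$, each of the form $Z_h$ or $W^Q_hS(W^Q_{h'})^\top$.

Substituting $S=AA^\top+BB^\top$ splits a group into $2^C$ terms. A term in which $j$ matrices depend on $B$ has separation rank at most $\min\{d_a^{2j},d_a^{2(C-j)+1}\}\le d_a^C$. Hence $s\le H^\lambda2^Cd_a^C$. ∎

### A.3 Proof of the upper bound in theorem 2

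The QR decomposition of $B^\top$ gives $BB^\top=RR^\top$, where $R=R(B)\in\mathbb R^{d\times r}$ vanishes above its diagonal. Such a matrix has $D$ free entries. By lemma 1, $y$ is a polynomial of degree at most $2C=3^L-1$ in these entries, with coefficients depending only on $A$. Counting monomials,

$$s\le\binom{D+3^L-1}{D}\le3^{DL}.\tag{6}$$

∎

### A.4 Proof of the upper bound in theorem 3

**Lemma 2.** $s\le\prod_{j=0}^{L-1}\binom{dd_a+3^j}{3^j}^2$.

*Proof.* Let $f$ be the scalar function computed by the last $j$ layers. It has degree at most $3^j$, and for $j=0$ its separation rank is $1$.

The preceding layer multiplies its input on the left by $M(Z)=\sum_hW_h^OZ_hW^Q_h$. Here the tuple $Z=(Z_h)_h$ has $Hd_a^2=dd_a$ entries, and it is evaluated at a sum $Z(A)+Z(B)$.

For fixed $A$ and $B$, the function $Z\mapsto f(M(Z)A,M(Z)B)$ is a polynomial of degree at most $3^j$. The space of such polynomials has dimension $R=\binom{dd_a+3^j}{3^j}$. Choose interpolation nodes $Z^1,\dots,Z^R$ for this space, with Lagrange basis $\ell_1,\dots,\ell_R$. The last $j+1$ layers then compute

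$$\sum_{i=1}^R\ell_i\big(Z(A)+Z(B)\big)\,f\big(M(Z^i)A,\ M(Z^i)B\big).$$

In each term the first factor has separation rank at most $R$, by expansion in monomials of $Z(B)$. The second has rank at most $\operatorname{sep}(f)$, because $M(Z^i)$ is constant. So the added layer multiplies the rank by at most $R^2$. ∎

If $d_a\ge n$, then $D\le dn=m$, and eqs. (5) and (6) give the upper bound in theorem 3.

Otherwise $m=dd_a$, and lemma 2 gives $\log s\le2\sum_{j<L}\beta(m,3^j)$. For $t\le0$ this is

$$\lesssim\sum_{j<L}3^j(1-t+L-j)\lesssim3^L(1-t).$$

For $t\ge0$, the terms with $3^j\le m$ sum to $\lesssim m$. There are at most $1+t$ other terms, each $\lesssim m(1+t)$. So $\log s\lesssim(1+t)^2dd_a$. Since $D\le dr$ and $m\le dr$, eq. (6) also gives

$$\log s\le\beta(dr,3^tdr)\lesssim(1+t)\,d\min\{d,n\}.$$

The smaller of these two bounds is the one claimed. ∎

### A.5 Residual connections

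Suppose each layer adds its input to eq. (3). Lemma 1 then holds with degree at most $C$, and lemma 2 holds with $I+M(Z)$ in place of $M(Z)$. So the upper bounds in theorems 2 and 3 persist.

The output without residual connections is the limit of $\tau^{-3^L}y(\tau X)$ as $\tau\to\infty$, where $y$ is the residual output. Rank cannot increase in a limit, so the lower bounds persist too.

## B Lower bounds

### B.1 Preliminaries

It suffices to exhibit one assignment of weights. We may restrict $A$ and $B$ separately, and may give them complex values.

Divide the $d$ rows into $H$ *blocks* of $d_a$ rows. Let $V,K,Q$ be matrices with at most $d_a$ rows, each row a fixed real linear combination of the rows of a layer's input. By eq. (3), one head can write $VK^\top Q$ into its own block.

In particular, a *cubing layer* maps the first row $z$ to $(zz^\top)z$. Applying $j$ of them gives $(zz^\top)^{(3^j-1)/2}z$.

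### B.2 Proof of the lower bounds in theorem 1

Keep one column $\mathbf a$ at position $1$ and one column $\mathbf b$ in the second half. Set the other columns to zero, and omit them from the notation. Cubing layers alone give $(a_1^2+b_1^2)^Ca_1$, so $s\ge C+1$. This settles $d=1$.

Let $d\ge2$, and put $\lambda=3^{L-1}$, $d'=2\lfloor d/2\rfloor$ and $d_a'=2\lfloor d_a/2\rfloor$. Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Let $M$ be block diagonal with $d'/2$ copies of $J$, padded by zeros to size $d$. Let $P$ project onto the first $d_a$ coordinates.

The map $X\mapsto PXX^\top MX$ is a layer: take $W^O_hW^V_h=P$, let $W^K_h$ select block $h$, and take $W^Q_h=W^K_hM$. With $\mathbf c=M\mathbf b$, we have $X^\top MX=\omega J$ and $(PX)^\top M(PX)=\omega'J$, where

$$\omega=\sum_{j\le d'}a_jc_j,\qquad\omega'=\sum_{j\le d_a'}a_jc_j.$$

By induction, $L$ such layers output $\omega^\lambda(\omega')^{(\lambda-1)/2}PXJ^L$.

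Suppose $d_a\ge2$. The polynomial $\omega^\lambda(\omega')^{(\lambda-1)/2}$ has a diagonal coefficient matrix in $(\mathbf a,\mathbf c)$, so its rank is its number of monomials. Its expansion has $(d')^\lambda(d_a')^{(\lambda-1)/2}\ge2^{-C}H^\lambda d_a^C$ terms. There is no cancellation, and each monomial occurs at most $C!$ times. This proves the first bound. The polynomial also has at least as many monomials as $\omega^\lambda$, namely $\binom{d'+\lambda-1}\lambda$, which proves the second.

If $d_a=1$, follow one such layer by cubing layers. The output has the bihomogeneous component $-\omega^\lambda b_1^\lambda$, and the same counts applied to $\omega^\lambda$ give both bounds. ∎

Since $d'-1\ge d/3$ for $d\ge2$, and $s\ge C+1$ for $d=1$, we have in all cases

$$\log s\gtrsim\beta(d,3^L).\tag{7}$$

### B.3 Proof of the lower bound in theorem 2

For a function $g(A,B)$, define the matrix

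$$\mathcal H(g)=g\,\partial_A\partial_Bg-(\partial_Ag)(\partial_Bg)^\top.$$

Where $g\neq0$ it equals $g^2\,\partial_A\partial_B\log g$. We count linear maps $X\mapsto PX$ as networks of depth zero.

**Lemma 3.** *For all $d,H,N$ there is a network whose first output row $z$ is such that some $D\times D$ minor of $\mathcal H(zz^\top)$ is not identically zero.*

Let $L_0$ be the depth of this network. The entry $z_1$ is a nonzero polynomial, since otherwise permuting positions would give $z=0$. Appending cubing layers gives $y=z_1(zz^\top)^\mu$ with $\mu=(3^{L-L_0}-1)/2$. Lemma 6 below then proves theorem 2 for $L>L_0$. Enlarging $c$ covers the remaining depths.

*Proof of lemma 3.* We start with a criterion. Let $A_0\in\mathbb R^{d\times n}$ have rank $r$. Suppose $g$ is a function of $S$, positive at $S_0=2A_0A_0^\top$, and the Hessian of $\log g$ at $S_0$ is negative definite on symmetric matrices. At $A=B=A_0$, the bilinear form $\partial_A\partial_B\log g$ is the pullback of this Hessian, in both arguments, under

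$$\dot A\mapsto\dot AA_0^\top+A_0\dot A^\top.$$

The image of this map consists of the symmetric matrices whose quadratic form vanishes on $\ker A_0^\top$. Its dimension is $\binom{d+1}2-\binom{d-r+1}2=D$. So $\mathcal H(g)$ has rank $D$ at this point.

If $d_a=1$, use the network in eq. (4) with $d(d+1)/2$ layers. Then $\log(zz^\top)$ is a positive combination of logarithms of linear forms in $S$, and these forms span the dual space. The criterion applies for generic $A_0$.

Now let $d_a\ge2$. We first construct a rational map with the required property, and then pass to a network.

*The rational map.* For a nonzero row $z$, let $\Pi_z=z^\top z/(zz^\top)$. For $\kappa>0$, let $\Lambda_\kappa$ act on each block $Z$, with first row $z$, by

$$Z\mapsto Z\big(\Pi_z+\kappa(I-\Pi_z)\big).\tag{8}$$

Put $u=e_1\in\mathbb R^d$. Choose a finite set $\mathcal V$ of vectors, none a multiple of $u$, on which no nonzero cubic form vanishes identically. For $v\in\mathcal V$, choose an invertible $P_v$ whose first two rows are $v^\top$ and $u^\top$.

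The map $P_v^{-1}\Lambda_{1+\epsilon}P_v$ has the form $X\mapsto(I+\epsilon\Phi_v(S))X$. Here $\Phi_v$ is rational, with denominators $pSp^\top$ for rows $p$ of $P_v$. The map sends the first row $x$ of $X$ to $x+\epsilon x(I-\Pi_{v^\top X})$.

Let $f_\epsilon$ be the composition of these maps over $v\in\mathcal V$, and let $g_\epsilon$ be the squared norm of its first row. Then $g_\epsilon$ is rational in $(S,\epsilon)$, and

$$\log g_\epsilon=\log S_{11}+2\epsilon\Big(|\mathcal V|-\frac{\varphi(S)}{S_{11}}\Big)+O(\epsilon^2),\qquad\varphi(S)=\sum_{v\in\mathcal V}\frac{(u^\top Sv)^2}{v^\top Sv}.$$

Take $A_0$ of rank $r$ with $pA_0\ne0$ for every row $p$ of every $P_v$. The expansion is then analytic near $(S_0,0)$.

*Its Hessian.* The second derivative of $\varphi$ at $S_0$ in a symmetric direction $E$ is

$$2\sum_{v\in\mathcal V}\frac{\big[(u^\top Ev)(v^\top S_0v)-(u^\top S_0v)(v^\top Ev)\big]^2}{(v^\top S_0v)^3}.$$

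Suppose this vanishes and $E_{11}=0$. The bracket is a cubic form in $v$, so it vanishes for all $v$. Setting $v=u+\tau w$, the coefficient of $\tau$ is $-(S_0)_{11}u^\top Ew$, so $Eu=0$. Then $(u^\top S_0v)(v^\top Ev)$ vanishes identically, so $E=0$.

The Hessian of $\log g_\epsilon$ at $S_0$ is therefore

$$-E_{11}^2/(S_0)_{11}^2-\epsilon\,q(E)+O(\epsilon^2\|E\|^2),$$

where the quadratic form $q$ is positive definite on the hyperplane $E_{11}=0$. For small $\epsilon>0$ this Hessian is negative definite. By the criterion, some $D\times D$ minor of $\mathcal H(g_\epsilon)$ is a nonzero rational function of $(X,\epsilon)$.

*Passing to a network.* Call a matrix *regular* if each of its blocks has full rank and a nonzero first row. On a nonempty open set of pairs $(X,\epsilon)$, every $\Lambda_{1+\epsilon}$ in $f_\epsilon$ receives a regular input, since this holds at $\epsilon=0$ for generic $X$. Choose $(X_0,\epsilon)$ in this set, with $|\epsilon|<1$, at which the minor is nonzero.

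The minor is a polynomial in the derivatives of order at most two of $f_\epsilon$ at $X_0$. By lemma 7 below, if this polynomial vanished for every network, it would vanish for $f_\epsilon$. So it is nonzero for some network. ∎

### B.4 Proof of the lower bound in theorem 3

For $\mathsf A,\mathsf B\in\mathbb C^{k\times w}$, put $\Gamma=\mathsf B\mathsf A^\top$ and $\gamma=(\Gamma^k)_{11}$. Lemma 8 below shows that $\operatorname{sep}(\gamma^\mu)\ge\mathcal M(k,\mu,w-k)$, where

$$\mathcal M(k,\mu,\nu)=\prod_{i=1}^k\prod_{j=1}^\nu\Big(1+\frac\mu{i+j-1}\Big)=\prod_{i=1}^k\prod_{j=1}^\nu\prod_{l=1}^\mu\frac{i+j+l-1}{i+j+l-2}.\tag{9}$$

The last expression shows that $\mathcal M$ is symmetric in $\mu$ and $\nu$.

Let $\mathbf e=e_1^\top\in\mathbb R^{1\times N}$. Both constructions below produce rows $\gamma_1\mathbf e,\dots,\gamma_b\mathbf e$, where the $\gamma_h$ are copies of $\gamma$ in disjoint variables. A head can multiply three such scalars, because $(x\mathbf e)(x'\mathbf e)^\top(x''\mathbf e)=xx'x''\mathbf e$. If $b$ and $\mu$ are powers of $3$, a further $\log_3(b\mu)$ layers therefore give $y=\prod_h\gamma_h^\mu$. Hence

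$$\log s\ge b\log\mathcal M(k,\mu,w-k).\tag{10}$$

**Lemma 4.** *For all architectures, $\log s\gtrsim\beta(m,3^L)$.*

*Proof.* We have $\beta(1,x^2)\le4\beta(1,x)$ for all $x>0$. For $x\le1$ this follows from monotonicity, and for $x\ge1$ from $\beta(1,x^2)\le2\log(1+x)+1$. So it suffices to find $x$ with

$$\log s\gtrsim3^L\beta(1,x)\qquad\text{and}\qquad m/3^L\lesssim\max\{x,x^2\}.\tag{11}$$

By eq. (7), $x=d/3^L$ satisfies the first condition. If $\min\{d_a,n\}<16$, then $m/3^L\le16x$. If $3^L<9H$, then $d_a<9x$ and $m/3^L\le9x^2$. We may thus assume $\min\{d_a,n\}\ge16$ and $3^L\ge9H$.

*Parameters.* Let $b$ be the largest power of $3$ with $b\le H$. Let $k$ be the largest power of $3$ with

$$k\le\min\Big\{\sqrt{3^L/(9b)},\ d_a/16,\ n/16\Big\}.$$

Put $\mu=3^L/(9bk)$, $w=\lfloor d_a/4\rfloor$ and $\nu=w-k$. Then $\mu$ is a power of $3$, and

$$\mu\ge k,\qquad\nu\ge d_a/8\ge k,\qquad2k+1\le n,\qquad2w+3k+1\le d_a.$$

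*Input.* Let $E,F\in\mathbb C^{k\times N}$ have $j$th rows $(e_{2j}+\mathrm i\,e_{2j+1})^\top/\sqrt2$ and $e_{n+j}^\top$. Then

$$EE^\top=\bar E\bar E^\top=0,\qquad E\bar E^\top=FF^\top=I,$$

and $E$, $F$, $\mathbf e$ have disjoint supports. In each of $b$ blocks place the rows of $\mathsf A^\top E$, $\mathsf B^\top F$, $E$, $\bar E$, $F$ and $\mathbf e$, using new variables $\mathsf A,\mathsf B$ for each block. The variables $\mathsf A$ occur only in the first half of the input, and $\mathsf B$ only in the second.

*Layers.* Each block uses one head. Semicolons denote vertical stacking. The first layer takes

$$V=(F;\bar E;\mathbf e),\qquad K=(\mathsf B^\top F;E;\mathbf e),\qquad Q=(\mathsf A^\top E;\bar E;\mathbf e),$$

and outputs $(\Gamma E;\bar E;\mathbf e)$.

Consider a state $(R;R';\mathbf e)$ with $R=\Gamma^pE$ and $R'=(\Gamma^\top)^q\bar E$, so that $RR'^\top=\Gamma^{p+q}$. Take $V=Q=(R;R';\mathbf e)$ and $K=(R';R;\mathbf e)$. Since $RR^\top=R'R'^\top=0$, this layer preserves $\mathbf e$ and performs

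$$R\mapsto RR'^\top R,\qquad R'\mapsto R'R^\top R'.\tag{12}$$

The new state has the same form, with $p+q$ tripled. After $\log_3k$ such layers, $RR'^\top=\Gamma^k$. One more layer, with $V$ and $K$ the first rows of $R$ and $R'$ and with $Q=\mathbf e$, outputs $\gamma\mathbf e$. The total depth, including the final products, is $2+\log_3(kb\mu)=L$. So eq. (10) applies.

*Estimate.* Since $k\le\min\{\mu,\nu\}$, eq. (9) shows that $\log\mathcal M(k,\mu,\nu)$ is at least $k\nu\log(1+\frac\mu{2\nu})$ and at least $k\mu\log(1+\frac\nu{2\mu})$. It is therefore at least $k\beta(\mu,\nu)/4$, and

$$\log s\ge\tfrac14\beta(bk\mu,bk\nu)\gtrsim\beta(3^L,dk).$$

Take $x=dk/3^L$. By the choice of $k$, either $k\gtrsim\min\{d_a,n\}$ or $k^2\gtrsim3^L/H$. In the first case $x\gtrsim m/3^L$. In the second, $x^2\gtrsim dd_a/3^L\ge m/3^L$. This proves eq. (11). ∎

By eq. (5), lemma 4 proves theorem 3 for $t\le0$. It also does so for $t\ge0$ whenever $t<8$, $H<8$ or $n<2d_a$, because then $\min\{(1+t)d_a,d,n\}\le9\min\{d_a,n\}$. The next lemma covers the remaining case.

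**Lemma 5.** *If $t\ge8$, $H\ge8$ and $n\ge2d_a$, then $\log s\gtrsim t\,d\min\{td_a,d,n\}$.*

*Proof.* Let $k$ and $b$ be the largest powers of $3$ with $k\le d_a$ and $b\le H/8$. Put

$$T=\big\lfloor\min\{t/4,\ H/4,\ n/d_a\}\big\rfloor\ge2,\qquad w=Tk\le n.$$

*Input.* Each block holds at most one $k\times N$ matrix. For $\tau\le T$, let $I_\tau$ and $J_\tau$ have $j$th rows $e_{(\tau-1)k+j}^\top$ and $e_{n+(\tau-1)k+j}^\top$. For $h\le b$, let $\mathcal A_h$ hold $\mathsf A_h$ in columns $1,\dots,w$, and let $\mathcal B_h$ hold $\mathsf B_h$ in columns $n+1,\dots,n+w$, with zeros elsewhere. The input consists of these $2T+2b$ matrices.

*Layers.* A head can copy a $k\times N$ matrix $Z$, since $I_1I_1^\top Z=Z$. For $\tau=1,\dots,T$, layer $\tau$ copies all the input matrices. For each $h$, it also copies the partial sum $\sum_{\sigma<\tau}\mathcal B_hJ_\sigma^\top I_\sigma$ and computes the new term $\mathcal B_hJ_\tau^\top I_\tau$. This takes $2T+4b\le H$ heads.

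The full sum $\mathcal B_h'$ holds $\mathsf B_h$ in columns $1,\dots,w$. So layer $T+1$ can output $\mathbf e$ and, for each $h$,

$$R=\mathcal B_h'\mathcal A_h^\top I_1=\Gamma_hI_1,\qquad R'=I_1.$$

Apply eq. (12) for $\log_3k$ layers, now with separate heads for each $R$, each $R'$ and $\mathbf e$. Then $RR'^\top=\Gamma_h^k$, and one more layer gives the rows $\gamma_h\mathbf e$.

*Estimate.* The remaining depth allows $\mu=3^{L-T-2}/(kb)$. Since $3^L=3^tHd_a^2\ge8\cdot3^tbk^2$ and $T\le t/4$,

$$\mu\ge k\,3^{t-T-1}\ge k\,3^T3^{t/4}\ge w\,3^{t/4}.$$

In particular $\mu$ is an integer power of $3$. With $\nu=w-k$, each of the $k^2(T-1)$ factors in the first product of eq. (9) is at least $\mu/w$. By eq. (10),

$$\log_3s\ge bk^2(T-1)\,t/4\gtrsim t\,d\cdot Td_a\gtrsim t\,d\min\{td_a,d,n\}.$$

This proves the lemma and completes theorem 3. ∎

### B.5 Technical lemmas

**Lemma 6.** *Let $g$ and $f\ne0$ be polynomials in $(A,B)$. If some $D\times D$ minor of $\mathcal H(g)$ is not identically zero, then there is $c>0$ such that $\operatorname{sep}(fg^\mu)\ge c\mu^D$ for all integers $\mu\ge1$.*

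*Proof.* Move the origin to a point where $f$, $g$ and the minor are nonzero. Freeze the variables not indexing the minor, leaving $a,b\in\mathbb C^D$. After a linear change of $b$, we have near the origin

$$\psi(a,b):=\log\frac{g(a,b)\,g(0,0)}{g(a,0)\,g(0,b)}=a^\top b+\text{terms of order at least }3.$$

Regard $\phi(a,b)=\operatorname{Re}\psi(a,b)-|a|^2/2$ as a function on $\mathbb R^{2D}\times\mathbb R^{2D}$. At the origin, $\nabla_a\phi=0$, the Hessian in $a$ is $-I$, and $\partial_b\nabla_a\phi$ is invertible. The implicit function theorem gives a smooth $b(a)$ with $b(0)=0$ and $(\nabla_a\phi)(a,b(a))=0$. For all $a,a'$ in a small ball about the origin, Taylor's theorem and continuity give

$$\phi(a',b(a))-\phi(a,b(a))\le-\tfrac14|a-a'|^2,\qquad\Big|\frac{f(a',b(a))}{f(a,b(a))}\Big|\le2.$$

Let $a_1,a_2,\dots$ be the points of the lattice $\rho\mu^{-1/2}\mathbb Z^{2D}$ in this ball. For fixed $\rho$, there are at least $c\mu^D$ of them.

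The modulus $|g(a,b)|^\mu$ equals $e^{\mu\phi(a,b)}$ times a positive function of $a$ and a positive function of $b$. So the matrix $\big((fg^\mu)(a_j,b(a_l))\big)_{j,l}$ can be rescaled, by rows and columns, to have unit diagonal and other entries of modulus at most $2e^{-\mu|a_j-a_l|^2/4}$. Choose $\rho$ so large that

$$2\sum_{v\in\mathbb Z^{2D}\setminus\{0\}}e^{-\rho^2|v|^2/4}<1.$$

The rescaled matrix is then strictly diagonally dominant, hence invertible. ∎

For the next lemma fix $X_0\in\mathbb R^{d\times N}$. The *jet* of a smooth map from a neighborhood of $X_0$ to $\mathbb R^{d\times N}$ is the list of its derivatives of orders $0,1,2$ at $X_0$. Call the map *attainable* if every real polynomial that vanishes on the jets of all networks, of all depths, also vanishes on its jet. The identity is attainable.

**Lemma 7.** *Let $d_a\ge2$ and let $f$ be attainable. Then $Pf$ is attainable for every $P\in\mathbb R^{d\times d}$. If $f(X_0)$ is regular, then $\Lambda_\kappa\circ f$ is attainable for every $\kappa>0$.*

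*Proof.* Let $\Psi$ be a layer or a map $X\mapsto PX$. The jet of $\Psi\circ f$ is a polynomial function of the jet of $f$, and composing with $\Psi$ sends networks to networks. So $\Psi\circ f$ is attainable. Attainability also passes to limits of jets.

*Real powers.* For a positive semidefinite $G$ and real $\alpha$, let $G^\alpha$ raise the positive eigenvalues to the power $\alpha$ and keep the zero eigenvalues zero. Along a smooth family of constant rank, locally,

$$G^\alpha=\frac1{2\pi\mathrm i}\oint\zeta^\alpha(\zeta I-G)^{-1}d\zeta,\tag{13}$$

with a fixed contour in the right half-plane around the positive eigenvalues. Thus $G^\alpha$ is jointly smooth in $\alpha$ and the parameters of the family.

Let $\Psi_\alpha$ act on each block by $Z\mapsto Z(Z^\top Z)^\alpha$. For $\alpha=(3^j-1)/2$, it is the composition of $j$ layers acting blockwise by $Z\mapsto ZZ^\top Z$. So $\Psi_\alpha\circ f$ is attainable for these $\alpha$.

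Suppose $f(X_0)$ is regular. Differentiating eq. (13) and taking residues shows that each entry of the jet of $\Psi_\alpha\circ f$ is a finite sum $\sum_{\sigma>0}p_\sigma(\alpha)\sigma^\alpha$ with polynomials $p_\sigma$. Any polynomial in the jet has the same form. Such a sum is either identically zero or, by its dominant term, nonzero for all large $\alpha$. If it vanishes at every $(3^j-1)/2$, it is therefore identically zero. Hence $\Psi_\alpha\circ f$ is attainable for all real $\alpha$.

*A limit.* Let $\Delta$ multiply all rows except the first of each block by $\delta>0$. It preserves regularity, so $\Delta^{-1}\Psi_\alpha\Delta\circ f$ is attainable. On a block $Z=(z;Z')$, the map $\Delta^{-1}\Psi_\alpha\Delta$ is

$$Z\mapsto ZG^\alpha,\qquad G=z^\top z+\delta^2Z'^\top Z'.$$

For $Z$ near a block of $f(X_0)$ and $\delta$ near zero, the top eigenvalue $\sigma$ of $G$ is simple. Both $\sigma$ and its eigenprojection $\Pi$ are analytic in $(Z,\delta^2)$. We can thus write $G=\sigma\Pi+\delta^2G'$ with $G'$ analytic. Since $(I-\Pi)z^\top=O(\delta^2)$, at $\delta=0$ we have

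$$\Pi=\Pi_z,\qquad G'=(I-\Pi_z)Z'^\top Z'(I-\Pi_z).$$

So $G'$ has constant rank $\operatorname{rank}Z-1$, including at $\delta=0$. By eq. (13), $(G')^\alpha$ is smooth in $(Z,\delta,\alpha)$. Moreover,

$$G^\alpha=\sigma^\alpha\Pi+\delta^{2\alpha}(G')^\alpha.$$

Let $\delta\to0$ with $\alpha=\log\kappa/(2\log\delta)$, so that $\delta^{2\alpha}=\kappa$ and $\alpha\to0$. At $\delta=\alpha=0$, the matrix $(G')^\alpha$ projects onto the orthogonal complement of $z$ in the row space of $Z$. Hence $ZG^\alpha$ converges to the map in eq. (8), together with its derivatives in $Z$. So $\Lambda_\kappa\circ f$ is attainable. ∎

**Lemma 8.** *Let $w\ge k\ge1$ and $\mu\ge1$, and let $\gamma(G)=(G^k)_{11}$ for $G\in\mathbb C^{k\times k}$. As a polynomial in $\mathsf A,\mathsf B\in\mathbb C^{k\times w}$, the function $\gamma(\mathsf B\mathsf A^\top)^\mu=\gamma(\mathsf A\mathsf B^\top)^\mu$ has separation rank at least $\mathcal M(k,\mu,w-k)$.*

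*Proof.* Let $U$ be a Haar-distributed $k\times k$ unitary matrix, and put

$$\mathcal I(G)=\mathbb E\big[\gamma(UG)^\mu(\det U)^{-\mu}\big].$$

By invariance of Haar measure, $\mathcal I(G)=\mathcal I(I)(\det G)^\mu$ for unitary $G$. Both sides are polynomials in the entries of $G$, so this holds for all $G$.

Suppose $\mathcal I(I)\ne0$. The span of the functions $\mathsf B\mapsto\gamma(\mathsf A\mathsf B^\top)^\mu$ is finite-dimensional. Averaging over the matrices $U\mathsf A$ shows that it contains every function $\mathsf B\mapsto\det(\mathsf A\mathsf B^\top)^\mu$.

These functions span the $GL_w$-module generated by the $\mu$th power of the leading $k\times k$ minor of $\mathsf B$. That power is a highest weight vector, of weight $\eta=(\mu,\dots,\mu,0,\dots,0)$ with $k$ nonzero entries. By Weyl's formula (Fulton and Harris, 1991), the irreducible module of highest weight $\eta$ has dimension

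$$\prod_{1\le i<j\le w}\frac{\eta_i-\eta_j+j-i}{j-i}=\mathcal M(k,\mu,w-k).$$

It remains to prove $\mathcal I(I)\ne0$. This is clear for $k=1$, so let $k\ge2$.

*Conditioning.* Put $v_j=U^je_1$. Almost surely $v_0,\dots,v_{k-1}$ is a basis, since its determinant is analytic on the connected group $U(k)$ and is nonzero at a cyclic shift.

Given $v_1,\dots,v_j$, the matrix $U$ is distributed as $U_0U'$. Here $U_0$ is any fixed unitary with $U_0v_l=v_{l+1}$ for $l<j$, and $U'$ is Haar in the subgroup fixing $v_0,\dots,v_{j-1}$. This follows by induction on $j$. Revealing $v_{j+1}$ reveals the image under $U'$ of the known vector $v_j$, and a Haar element conditioned on the image of a vector is uniform on a coset of its stabilizer.

Take $j=k-1$. Let $\xi$ be a unit vector orthogonal to $v_0,\dots,v_{k-2}$. Then $\xi'=U_0\xi$ is orthogonal to $v_1,\dots,v_{k-1}$, and $U=U_0(I+(\zeta-1)\xi\xi^*)$ with $\zeta$ uniform on the unit circle. For some $\gamma_0$ independent of $\zeta$,

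$$\gamma(U)=v_0^*Uv_{k-1}=\gamma_0+\zeta\,(v_0^*\xi')(\xi^*v_{k-1}),\qquad\det U=\zeta\det U_0.$$

Averaging over $\zeta$, the conditional expectation of $\gamma(U)^\mu(\det U)^{-\mu}$ is $\theta^\mu$, where

$$\theta=(v_0^*\xi')(\xi^*v_{k-1})/\det U_0.$$

*The sign of $\theta$.* Let $\Omega=\det(v_0,\dots,v_{k-2},\xi)\ne0$. Projecting the last column of $(v_0,\dots,v_{k-1})$ onto $\xi$, or its first column onto $\xi'$, gives

$$(\xi^*v_{k-1})\,\Omega=\det(v_0,\dots,v_{k-1})=(\xi'^*v_0)\det(\xi',v_1,\dots,v_{k-1})=(\xi'^*v_0)(-1)^{k-1}(\det U_0)\,\Omega.$$

Hence $\theta=(-1)^{k-1}|\xi'^*v_0|^2$, which is nonzero almost surely. Therefore

$$\mathcal I(I)=(-1)^{(k-1)\mu}\,\mathbb E\,|\xi'^*v_0|^{2\mu}\ne0.$$

∎
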